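\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\vx}{\vect{x}}
\newcommand{\vw}{\vect{w}}
\newcommand{\va}{\vect{a}}
\newcommand{\vp}{\vect{p}}
\newcommand{\vq}{\vect{q}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mT}{\mat{T}}
\newcommand{\mV}{\mat{V}}
\newcommand{\vchi}{\boldsymbol{\chi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]

\title{Learning One-hidden-layer Convolutional Neural Networks\\ with Overlaps and without Symmetry}
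\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that properly learns both layers of a one-hidden-layer convolutional neural network with bounded overlap, for any monotone Lipschitz activation and any bounded stationary input with short-range dependence. The input need not be symmetric, centered or well conditioned. Our analysis uses only a condition on covariances which also holds in the setting of Du and Goel, so it generalizes their theorem. We extend the result to several filters, to unknown activations and, in quasi-polynomial time, to exponentially mixing inputs. A reduction from an NP-hard problem shows that the exponents in our sample bounds depend optimally on the range of dependence, up to constant factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A basic task of learning theory is to identify the input distributions on which neural networks can be learned efficiently. For convolutional networks some restriction is unavoidable, since fitting one filter to disjoint patches is already NP-hard~\cite{bg}. Du and Goel~\cite{dg} showed that both layers can be learned when the input is symmetric and isotropic, the activation is a leaky ReLU, and the stride exceeds half the filter size. The inputs of a convolutional layer, however, are usually pixel intensities or outputs of earlier layers, which are nonnegative, skewed and correlated. We ask whether symmetry can be replaced by the property that motivates weight sharing in the first place, namely invariance under shifts.

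The networks we study are
\begin{align}
f(\vx,\vw,\va)=\sum_{j=0}^{k-1}a_j\,\sigma\left(\vw^\top\mP_j\vx\right),
\qquad \mP_j\vx=(x_{js},\ldots,x_{js+r-1})^\top. \label{eqn:cnn}
\end{align}
The filter $\vw\in\R^r$ and the output weights $\va\in\R^k$ are both unknown. Patches overlap whenever the stride $s$ is less than $r$.

\paragraph{Our Contributions}
We show that for shift invariant inputs one can dispense with symmetry, isotropy and piecewise linearity.

\begin{thm}[Main Theorem (Informal)]
\label{thm:informal}
Let $r/s=O(1)$ and let $\sigma$ be monotone and Lipschitz. Suppose the input is bounded and stationary, has dependence range $O(s)$, and is observed up to that distance beyond the outermost patches. Then every network~\eqref{eqn:cnn} is properly learnable in polynomial time, even from noisy labels. The same algorithm works for symmetric isotropic inputs with leaky ReLU activations.
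\end{thm}

Theorem~\ref{thm:main} is the formal version. It derives both cases from the same hypotheses, and it places no sign or non-degeneracy condition on the weights. We prove four further results.
\begin{itemize}
\item For exponentially mixing inputs, such as ergodic finite Markov chains, the algorithm runs in quasi-polynomial time (Theorem~\ref{thm:mixing}).
\item It learns any constant number of arbitrary filters if their output weights are non-degenerate, for example after a small random perturbation (Theorem~\ref{thm:multi}). Handling several filters was proposed as a next step in~\cite{dg}.
\item The neuron may be replaced by any class of functions that can be learned on a single patch from noisy labels. In particular, $\sigma$ may be unknown (Theorem~\ref{thm:blackbox}).
\item With noisy labels, efficient proper learners need $k^{\Omega(L)}$ examples for dependence range $Ls$, and $k^{\Omega(\log k)}$ examples under exponential mixing, under standard assumptions on the hardness of NP (Theorem~\ref{thm:lower}). Both exponents match our upper bounds up to constants.
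\end{itemize}

\paragraph{Technical Insights}
The analyses in~\cite{gkm,dg} rest on a cancellation: under a symmetric isotropic distribution, the correlation of a leaky ReLU neuron with its patch is a multiple of the filter. We use three ideas in its place. First, although this correlation vector is in general a nonlinear function of the filter, it determines the neuron through a convex program under every distribution. So we search for the correlation vector rather than the filter. Second, shift invariance makes the covariance of the label and the input a convolution of $\va$ with a short sequence. This confines the correlation vector to a subspace of constant dimension, which we compute without knowing $\va$. Third, when the sequence only decays exponentially, undoing the convolution becomes a problem of analytic continuation, which is stable with H\"older exponent of order $1/\log k$. Slowly varying output weights make this step ill conditioned, and they also give our hard instances.

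\paragraph{Related Work}
The closest work is that of Du and Goel~\cite{dg}, whose Toeplitz eigenvalue estimate we reuse. It builds on the Convotron algorithm of Goel, Klivans and Meka~\cite{gkm}, which learns a filter followed by average pooling from symmetric inputs. For Gaussian inputs and disjoint patches, two unknown layers were treated by Du et al.~\cite{dltps} and, with general monotone activations, by Cao and Gu~\cite{cg}. Du et al.~\cite{dwz} bound the statistical error for linear activations and leave computation aside. Yang et al.~\cite{yscf} estimate the span of the filters on disjoint patches by a singular value decomposition. They allow non-Gaussian inputs, but need the score function of the input or an estimate of it.

For fully connected networks, Ge et al.~\cite{gklw} use symmetric inputs and vector-valued labels. The recent fully polynomial algorithms of~\cite{ddwz,zheng} assume Gaussian inputs and positive output weights. None of these results covers a network~\eqref{eqn:cnn} with overlaps and unknown signed output weights under an unknown asymmetric distribution.

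Several of our tools are borrowed. The convex program is the matching loss of Auer, Herbster and Warmuth~\cite{ahw}, which underlies GLMtron~\cite{kkks}. Its use for recovering a neuron from its correlation (Chow) vector appears in~\cite{dgkks}. Low rank structure from stacked shifts is the basis of subspace methods for blind channel identification~\cite{mdcm}. Our lower bound starts from set splitting, as does the reduction of Brutzkus and Globerson~\cite{bg}.

\paragraph{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} contains the assumptions, the algorithm and the theorems. Section~\ref{sec:analysis} proves the main theorem, and Section~\ref{sec:con} lists open problems. The remaining theorems are proved in the appendix.

\section{Preliminaries}
\label{sec:pre}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. For a matrix $\mT$, let $\lambda_{\min}(\mT)=\min_{\norm{\vect{z}}=1}\norm{\mT^\top\vect{z}}$. If this is positive, then $\mT\vq=\vect{e}$ has a solution of norm at most $\norm{\vect{e}}/\lambda_{\min}(\mT)$ for every $\vect{e}$. Vectors indexed by an interval of integers are extended by zero, so $\mP_t$ makes sense for all $t\in\Z$.

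We assume $s\le r$, since otherwise the coordinates between patches can be discarded, and we call $m=\lceil r/s\rceil$ the overlap. For a known integer $L\ge0$, the input $\vx$ is indexed by
\[
\mathcal{I}=\{i\in\Z: -Ls\le i<(k-1)s+r+Ls\},\qquad d=|\mathcal{I}|.
\]
Thus it consists of the $k$ patches and a \emph{border} of $Ls$ coordinates on each side. For $L=0$ this is the architecture of~\cite{dg}.

We receive independent examples $(\vx,y)$ with
\[
\E[y\mid\vx]=f^*(\vx)=\sum_{\nu=1}^h f(\vx,\vw_\nu^*,\va_\nu^*).
\]
The main case is $h=1$, where we drop the index $\nu$. A known number $B\ge1$ bounds $\norm{\vx}$, $|y|$, $\norm{\vw^*_\nu}$ and $\norm{\va^*_\nu}$. Given $\epsilon\in(0,1/2]$, we measure the size of the problem by
\[
S=hdB/\epsilon.
\]
The \emph{error} of a function $\hat f$ is $\E[(\hat f(\vx)-f^*(\vx))^2]$. An algorithm \emph{learns} the network if, with probability at least $0.9$, it outputs weights for the same architecture with error at most $\epsilon$. Running times count arithmetic operations and evaluations of $\sigma$, and treat the singular value decomposition as a polynomial time primitive.

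\section{Main Result}
\label{sec:main}
We begin with the assumptions and some distributions that satisfy them. The algorithm and its guarantees follow.

\subsection{Assumptions}
The first assumption says that all neurons sharing a filter correlate with their surroundings in the same way.

\begin{asmp}[Shift Invariance]
\label{asmp:shift}
The mean $\vmu=\E[\mP_j\vx]$ is the same for all $0\le j<k$. For each $\nu$ there is a sequence $\chi_\nu:\Z\to\R$ such that
\[
\Cov\left(\sigma(\vw_\nu^{*\top}\mP_j\vx),\,x_i\right)=\chi_\nu(i-js)\qquad(0\le j<k,\ i\in\mathcal{I}).
\]
\end{asmp}
We write $\vchi_{\nu,u}=\mP_u\chi_\nu\in\R^r$. These vectors are not known to the learner. The second assumption says that the correlations are local.

\begin{asmp}[Finite Range]
\label{asmp:range}
$\chi_\nu(i)=0$ unless $-Ls\le i<r+Ls$.
\end{asmp}

\begin{asmp}[Monotone Activation]
\label{asmp:act}
$\sigma$ is nondecreasing and $1$-Lipschitz, and $|\sigma(0)|\le1$.
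\end{asmp}

Assumption~\ref{asmp:act} admits ReLU, leaky ReLU, sigmoid, tanh and softplus. Assumptions~\ref{asmp:shift} and~\ref{asmp:range} hold for every choice of filters in each of the following cases.

\paragraph{Stationary inputs.}
Call a random sequence $(x_i)_{i\in\Z}$ \emph{stationary} if its law is invariant under a shift by $s$. Say that it has \emph{range $L$} if $\mP_0\vx$ is independent of $\{x_i:i<-Ls\text{ or }i\ge r+Ls\}$. The restriction of such a sequence to $\mathcal{I}$ satisfies both assumptions, with $\chi(i)=\Cov(\sigma(\vw^{*\top}\mP_0\vx),x_i)$.

Nothing else is required of the law. It may be discrete, skewed, or have singular covariance. For example, if $s$ divides $r$, then independent blocks from any one bounded distribution on $\R^s$ have range $0$. The output of a stack of convolutional layers applied to i.i.d.\ noise has finite range. Inserting a constant coordinate at the start of each block preserves $m$ and $L$, so a shared bias is covered as well.

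\paragraph{Symmetric isotropic inputs.}
Let $\vx$ be symmetric with identity covariance, and let $\sigma(t)=\frac{1+\alpha}2t+\frac{1-\alpha}2|t|$ with $\alpha\in[0,1]$. The second term is even, so $\Cov(\sigma(\vw^{*\top}\mP_j\vx),\vx)=\frac{1+\alpha}2\mP_j^\top\vw^*$, as observed in~\cite{gkm}. Both assumptions hold with $L=0$. The setting of~\cite{dg} is this case with $s>r/2$, and so $m\le2$.

\paragraph{Mixtures.}
If a family of distributions with a common mean satisfies the assumptions, so does every mixture of them, because the covariances are then averaged. Thus long-range dependence through a global latent variable, such as the contrast of a centered signal, is allowed.

\subsection{Algorithm}
Algorithm~\ref{algo:main} takes a set $Q\subset\Z$ of at most $S$ positions, a rank $R\ge1$ and a bound $K\ge1$. These are specified in the proof of each theorem and depend only on known quantities. The other parameters are
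\[
\eta=\frac{\epsilon}{60h^2kB^3},\qquad
n_1=\left\lceil\frac{400mK^2B^6}{\eta^2}\right\rceil,\qquad
n_2=\left\lceil\left(\frac{400hB^3}{\eta}\right)^2\right\rceil,\qquad
n_3=S^{O(1)}.
\]

\begin{algorithm}[t]
\caption{Learning a Convolutional Network from Shift Invariant Inputs\label{algo:main}}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Examples, positions $Q$, rank $R$, bound $K$.
\Statex \textbf{Output}: Filters $\vw_1,\ldots,\vw_h$ and output weights $\va_1,\ldots,\va_h$.
\State \textbf{Stage 1}: From $n_1$ pairs of examples, compute a subspace $U\subseteq\R^r$ of dimension at most $R+1$.
\State \textbf{Stage 2}: Using $n_2$ new examples, turn each point of a grid in $U$ into a candidate filter.
\State \textbf{Stage 3}: Using $n_3$ new examples, fit output weights to each $h$-tuple of candidates and return the best fit.
\end{algorithmic}
\end{algorithm}

\paragraph{Stage 1: Finding a Subspace}
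For each pair $(\vx,y),(\vx',y')$ form $\frac12(y-y')(\vx-\vx')$ and $\mP_0\vx$. Let $\hat{\vect{v}}$ and $\hat\vmu$ be the respective averages, and let $\hat\mV$ be the matrix with columns $\mP_t\hat{\vect{v}}$, $t\in Q$. The subspace $U$ is spanned by $\hat\vmu$ and the top $R$ left singular vectors of $\hat\mV$ (all of them, if there are fewer than $R$).

\paragraph{Stage 2: From Correlations to Filters}
Take the grid of spacing $\eta/\sqrt{\dim U}$ in an orthonormal basis of $U$, and let $\mathcal{N}$ be its points of norm at most $2B^3$. Rounding toward zero shows that $\mathcal{N}$ is an $\eta$-net of the ball of that radius in $U$. Its size is $S^{O(R)}$. For each $\vp\in\mathcal{N}$, start from $\vw=\vect{0}$ and repeat $n_2$ times the update
\begin{align}
\vw\leftarrow\mathrm{proj}\left(\vw-\frac{\sigma(\vw^\top\mP_j\vx)\,\mP_j\vx-\vp}{4B^2\sqrt{n_2}}\right). \label{eqn:sgd}
\end{align}
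Each step uses a new input $\vx$ and a uniform $j\in\{0,\ldots,k-1\}$, and $\mathrm{proj}$ is the projection onto the ball of radius $B$. The candidate $\vw(\vp)$ is the average of the first $n_2$ iterates. The same inputs are used for every $\vp$.

\paragraph{Stage 3: Fitting the Linear Layer}
For each $h$-tuple of candidates, minimize the empirical squared loss over $\norm{\va_1},\ldots,\norm{\va_h}\le B$ to within $\epsilon/4$. This is a convex problem, which projected gradient descent solves in time $S^{O(1)}$. Return the network of least empirical loss.

\subsection{Main Theorem}

\begin{thm}[Theorem~\ref{thm:informal} (Formal)]
\label{thm:main}
Let $h=1$ and $\ell=m+L-1$. Under Assumptions~\ref{asmp:shift}--\ref{asmp:act}, Algorithm~\ref{algo:main} learns the network from $(k+2\ell)^{4\ell}S^{O(1)}$ examples in time $S^{O(m+L)}$. The implied constants are absolute.
\end{thm}

Taking $L=0$ and $m\le2$ recovers the polynomial time guarantee of~\cite{dg} for ReLU, leaky ReLU and linear activations.

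\subsection{Extensions and a Lower Bound}
Finite range can be relaxed to exponential decay.

\begin{thm}[Exponential Mixing]
\label{thm:mixing}
Fix $\rho\in(0,1)$ and let $h=1$. Suppose Assumptions~\ref{asmp:shift} and~\ref{asmp:act} hold, and $\norm{\vchi_u}\le B^3\rho^{|u|}$ for all $u\in\Z$. There is a constant $C_\rho$ such that, if the border satisfies $L\ge C_\rho\log(2k)\log S$, then Algorithm~\ref{algo:main} learns the network from $S^{O(\log 2k)}$ examples in time $S^{O(\log(2k)\log S)}$. The implied constants depend only on $\rho$.
\end{thm}

For constant $m$, the decay condition holds for every bounded stationary sequence whose strong mixing coefficients decay exponentially in the number of strides, after $B$ is enlarged by a constant factor.

With several filters we need a condition on the output weights. We need none on the filters.

\begin{thm}[Several Filters]
\label{thm:multi}
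Suppose Assumptions~\ref{asmp:shift}--\ref{asmp:act} hold. Put $\ell=m+L-1$ and $R=h(2\ell+1)$. Let $\mT\in\R^{R\times k}$ have entries $\mT_{(\nu,u),t}=a^*_{\nu,t-u}$ for $|u|\le\ell$ and $0\le t<k$. If $\lambda_{\min}(\mT)\ge\gamma$ for a known $\gamma\in(0,1]$, then Algorithm~\ref{algo:main} learns the network from $\gamma^{-2}S^{O(1)}$ examples in time $\gamma^{-2}S^{O(h^2(m+L))}$, without reading the border.

If $k\ge h(2\ell+1)^2$ and independent $N(0,\tau^2)$ noise is added to arbitrary output weights, then $\lambda_{\min}(\mT)\ge\delta\tau R^{-3/2}$ with probability at least $1-\delta$.
\end{thm}

For stationary inputs, an unknown output layer can be removed by a general reduction. Let $\mathcal{D}$ be the law of a patch and let $\mathcal{G}$ be a class of functions $\R^r\to[-B,B]$. A \emph{patch learner} is given $M\ge B$, $\epsilon'>0$, and examples $(\vxi,z)$ with $\vxi\sim\mathcal{D}$, $z\in\{-M,M\}$ and $\E[z\mid\vxi]=g(\vxi)$ for some $g\in\mathcal{G}$. It runs in time $\poly(r,M,1/\epsilon')$ and returns an efficiently evaluable $\hat g:\R^r\to[-B,B]$. With probability at least $0.99$, this function satisfies $\E[(\hat g(\vxi)-g(\vxi))^2]\le\epsilon'$.

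\begin{thm}[Reduction to One Patch]
\label{thm:blackbox}
Fix $m$ and $L$. Suppose the input is stationary of range $L$ and is observed with a border of $(m+L-1)s$ coordinates. Let $\E[y\mid\vx]=\sum_ja_j^*g(\mP_j\vx)$, where $g\in\mathcal{G}$ and $|y|,\norm{\va^*}\le B$. Given a patch learner, one can find in polynomial time, with probability at least $0.9$, one of its outputs $\hat g$ and a vector $\va$ such that $\sum_ja_j\hat g(\mP_j\vx)$ has error at most $\epsilon$.
\end{thm}

For instance, L-Isotron~\cite{kkks} learns a conditional mean $u(\vw^\top\vxi)$, with $u$ unknown, nondecreasing and $1$-Lipschitz, from labels in $[0,1]$ under any distribution on the unit ball, in time $\poly(r,\norm{\vw},1/\epsilon')$. After rescaling inputs and labels and clipping its output, it is a patch learner. So the activation can be learned together with both layers.

Finally, the dependence on the range cannot be avoided.

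\begin{thm}[Lower Bound]
\label{thm:lower}
Let $n$ be large, and let $N$ and $L$ be integers with $1\le N\le\log_2n$ and $2N\le L\le n/4$. Take the ReLU activation, $h=1$, $k=r=s=B=n$ and $\epsilon=n^{-8}$. Suppose an algorithm learns the network for all stationary inputs of range $2N$ with labels in $\{-1,1\}$, using time $T$ and at most $n^{N/3}$ examples. Then set splitting for triples on $n$ elements has a randomized algorithm with one-sided error and running time $T\cdot\poly(n)$.
\end{thm}

Take $N=\lfloor L/2\rfloor$ for a constant $L\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial time proper learners need $n^{\Omega(L)}$ examples, and Theorem~\ref{thm:main} uses $n^{O(L)}$.

Now take $N=\lfloor\log_2n\rfloor$. The instances in the proof have $\norm{\vchi_u}\le\sqrt3$, and $\vchi_u=\vect{0}$ for $|u|>2N$. They therefore meet the decay condition of Theorem~\ref{thm:mixing} with $\rho=1/2$. Unless NP has randomized quasi-polynomial time algorithms, quasi-polynomial time proper learners need $n^{\Omega(\log n)}$ examples, and Theorem~\ref{thm:mixing} uses $n^{O(\log n)}$.

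\section{Proofs and Technical Insights}
\label{sec:analysis}
We analyze the three stages for general $h$, under Assumptions~\ref{asmp:shift} and~\ref{asmp:act}, so that the extensions can reuse the analysis. Note that $|\sigma(\vw^\top\mP_j\vx)|\le2B^2$ whenever $\norm{\vw}\le B$. The object that links the stages is the correlation vector
\begin{align}
\vp_\nu^*=\frac1k\sum_{j=0}^{k-1}\E\left[\sigma(\vw_\nu^{*\top}\mP_j\vx)\,\mP_j\vx\right]=\vchi_{\nu,0}+\bar g_\nu\vmu, \label{eqn:chow}
\end{align}
where $\bar g_\nu=\frac1k\sum_j\E[\sigma(\vw_\nu^{*\top}\mP_j\vx)]$. The second equality is Assumption~\ref{asmp:shift}. We have $|\bar g_\nu|\le2B^2$ and $\norm{\vp^*_\nu}\le2B^3$.

\subsection{Analysis of Stage 1}
Let $\vect{v}=\Cov(y,\vx)$, and let $\mV$ have columns $\mP_t\vect{v}$, $t\in Q$.

\begin{lem}[Convolution Structure]
\label{lem:conv}
For every $t$ whose patch lies in $\mathcal{I}$,
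\begin{align}
\mP_t\vect{v}=\sum_{\nu=1}^h\sum_{u\in\Z}a^*_{\nu,t-u}\,\vchi_{\nu,u}. \label{eqn:conv}
\end{align}
Under Assumption~\ref{asmp:range}, this holds for all $t\in\Z$, and $\vchi_{\nu,u}=\vect{0}$ for $|u|\ge m+L$.
\end{lem}
\begin{proof}
For $i\in\mathcal{I}$ we have $v_i=\Cov(f^*(\vx),x_i)=\sum_{\nu,j}a^*_{\nu,j}\chi_\nu(i-js)$. Apply $\mP_t$ and put $u=t-j$. Under Assumption~\ref{asmp:range}, both sides of the formula for $v_i$ vanish when $i\notin\mathcal{I}$. If $|u|\ge m+L$, then the interval $[us,us+r)$ is disjoint from $[-Ls,r+Ls)$, because $ms\ge r$.
\end{proof}

Under Assumption~\ref{asmp:range}, then, $\mV$ has low rank. We also need $\vchi_{\nu,0}$ to be a combination of its columns with moderate coefficients. For one filter this is true whatever the output weights are. For $\va\in\R^k$ and $\ell\ge0$, define
\[
(\mT_{\va})_{u,t}=a_{t-u}\qquad(|u|\le\ell,\ -\ell\le t<k+\ell).
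\]
Then $\mT_{\va}^\top\vect{z}$ is the full convolution $\va*\vect{z}$.

\begin{lem}[Conditioning of Convolution]
\label{lem:cond}
$\lambda_{\min}(\mT_{\va})\ge(k+2\ell)^{-2\ell}\norm{\va}$.
\end{lem}
\begin{proof}
Identify a polynomial in $X$ with its vector of coefficients. Let $F$ be a complex polynomial with $n$ coefficients and put $\phi=\pi/(n+1)$. The adjacency matrix of a path on $n$ vertices has largest eigenvalue $2\cos\phi$, so $\sum_i|F_i||F_{i+1}|\le\cos\phi\,\norm{F}^2$. This is the Toeplitz estimate of~\cite{dg}. For $\zeta\in\mathbb{C}$ it gives
\[
\norm{(X-\zeta)F}^2\ge\left(1+|\zeta|^2-2|\zeta|\cos\phi\right)\norm{F}^2.
\]
The bracket equals $(1+|\zeta|)^2\sin^2\frac\phi2+(1-|\zeta|)^2\cos^2\frac\phi2$, and $\sin\frac\phi2\ge\frac1{n+1}$. Hence
\begin{align}
\norm{(X-\zeta)F}\ge\frac{1+|\zeta|}{n+1}\norm{F}. \label{eqn:onefactor}
\end{align}
Write $\sum_uz_uX^{u+\ell}=c\prod_{i=1}^e(X-\zeta_i)$ with $e\le2\ell$. Then $\norm{\vect{z}}\le\norm{\vect{z}}_1\le|c|\prod_i(1+|\zeta_i|)$. Multiplying $\sum_ja_jX^j$ by the factors one at a time and using~\eqref{eqn:onefactor}, we get
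\[
\norm{\va*\vect{z}}\ge\frac{\norm{\va}\norm{\vect{z}}}{(k+1)\cdots(k+e)}\ge(k+2\ell)^{-2\ell}\norm{\va}\norm{\vect{z}}.\qedhere
\]
\end{proof}

The guarantee for Stage 1 needs only an approximate form of these two properties.

\begin{thm}[Locating the Correlation Vectors]
\label{thm:stage1}
Suppose there are a matrix $\mV_0$ of rank at most $R$ and vectors $\vq_1,\ldots,\vq_h$ such that
\begin{align}
\norm{\mV-\mV_0}\le\eta/K,\qquad\norm{\vq_\nu}\le K,\qquad\norm{\mV_0\vq_\nu-\vchi_{\nu,0}}\le\eta. \label{eqn:key}
\end{align}
Then with probability at least $0.98$, each $\vp^*_\nu$ is within $7\eta$ of a point of $\mathcal{N}$.
\end{thm}
\begin{proof}
The vector $\frac12(y-y')(\vx-\vx')$ has mean $\vect{v}$ and norm at most $2B^2$. Each coordinate lies in at most $m$ patches. Therefore $\E\|\hat\mV-\mV\|^2\le4mB^4/n_1$, and also $\E\norm{\hat\vmu-\vmu}^2\le B^2/n_1$. By Markov's inequality, with probability at least $0.98$,
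\[
\|\hat\mV-\mV\|\le\eta/K\qquad\text{and}\qquad\norm{\hat\vmu-\vmu}\le\eta/(2B^2).
\]
Let $\Pi$ be the projection onto $U^\perp$. The norm of $\Pi\hat\mV$ is at most the $(R+1)$-st singular value of $\hat\mV$, which is at most $\|\hat\mV-\mV_0\|\le2\eta/K$. So $\norm{\Pi\mV_0}\le4\eta/K$, and~\eqref{eqn:key} gives $\norm{\Pi\vchi_{\nu,0}}\le5\eta$. Since $\Pi\hat\vmu=\vect{0}$, equation~\eqref{eqn:chow} gives $\norm{\Pi\vp_\nu^*}\le6\eta$. The projection of $\vp^*_\nu$ onto $U$ has norm at most $2B^3$, so it is within $\eta$ of $\mathcal{N}$.
\end{proof}

\subsection{Analysis of Stage 2}
The filter need not be identifiable, since the covariance of a patch may be singular. We show that the outputs of the neurons are recovered nonetheless.

\begin{thm}[Recovering the Neurons]
\label{thm:stage2}
Fix $\vp_1,\ldots,\vp_h\in\mathcal{N}$ with $\norm{\vp_\nu-\vp^*_\nu}\le7\eta$. With probability at least $0.99$ over Stage 2, the network with filters $\vw(\vp_\nu)$ and output weights $\va^*_\nu$ has error at most $\epsilon/2$.
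\end{thm}
\begin{proof}
Fix $\nu$ and drop it from the notation. Let $\Phi(t)=\int_0^t\sigma$ and
\[
H_{\vp}(\vw)=\frac1k\sum_j\E\left[\Phi(\vw^\top\mP_j\vx)\right]-\vp^\top\vw.
\]
This function is convex, and~\eqref{eqn:sgd} is projected stochastic gradient descent on it with gradients of norm at most $4B^3$. By Theorem~\ref{thm:sgd}, the expected optimality gap of $\vw=\vw(\vp)$ is at most $4B^4/\sqrt{n_2}\le B\eta/(100h)$. So with probability at least $1-1/(100h)$ the gap is at most $B\eta$. In that case
\begin{align}
H_{\vp^*}(\vw)-H_{\vp^*}(\vw^*)\le B\eta+\norm{\vp-\vp^*}\norm{\vw-\vw^*}\le15B\eta. \label{eqn:gap}
\end{align}
Since $0\le\sigma'\le1$ almost everywhere, for all $t,t^*\in\R$ we have
\[
\Phi(t)-\Phi(t^*)-\sigma(t^*)(t-t^*)\ge\int_{t^*}^t\left(\sigma(u)-\sigma(t^*)\right)\sigma'(u)\,du=\tfrac12\left(\sigma(t)-\sigma(t^*)\right)^2.
\]
Put $t=\vw^\top\mP_j\vx$ and $t^*=\vw^{*\top}\mP_j\vx$, and average over $j$ and $\vx$. By~\eqref{eqn:chow}, the left side becomes the left side of~\eqref{eqn:gap}. Thus
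\[
\sum_j\E\left[\left(\sigma(\vw^\top\mP_j\vx)-\sigma(\vw^{*\top}\mP_j\vx)\right)^2\right]\le30kB\eta.
\]
By Cauchy--Schwarz, $\E[(f(\vx,\vw,\va^*)-f(\vx,\vw^*,\va^*))^2]\le30kB^3\eta$. A union bound and the triangle inequality over $\nu$ bound the total error by $30h^2kB^3\eta=\epsilon/2$.
\end{proof}

\subsection{Analysis of Stage 3}

\begin{thm}[Selection]
\label{thm:stage3}
Suppose some $h$-tuple of candidates has error at most $\epsilon/2$ with some output weights of norm at most $B$. For a suitable $n_3=S^{O(1)}$, the output of Stage 3 has error at most $\epsilon$ with probability at least $0.99$.
\end{thm}
\begin{proof}
The weights range over a product of balls of radius $B$, of total dimension $h(r+k)\le2S$. On this set, the loss of an example is bounded by $S^{O(1)}$ and is $S^{O(1)}$-Lipschitz in the weights. Apply Hoeffding's inequality on a sufficiently fine net, of size $\exp(S^{O(1)})$. With probability at least $0.99$, the empirical and population losses then differ by at most $\epsilon/8$ everywhere.

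Because $\E[y\mid\vx]=f^*(\vx)$, the population loss equals the error plus a constant. So the output has error at most $\epsilon/2+\epsilon/4+2\cdot\epsilon/8=\epsilon$.
\end{proof}

\subsection{Putting Things Together: Proof of Theorem~\ref{thm:main}}
The stages use independent examples, and there are $S^{O(hR)}$ tuples of candidates. Theorems~\ref{thm:stage1}--\ref{thm:stage3} therefore give the following.

\begin{lem}
\label{lem:master}
Algorithm~\ref{algo:main} uses $K^2S^{O(1)}$ examples and time $K^2S^{O(hR)}$. It learns the network if~\eqref{eqn:key} holds for some $\mV_0$ of rank at most $R$. It also does so if $h=1$ and $\norm{\va^*}\le\kappa:=\sqrt{\epsilon/(8kB^4)}$.
\end{lem}

For the last claim, note that $f^*(\vx)^2\le4kB^4\norm{\va^*}^2\le\epsilon/2$. Hence Theorem~\ref{thm:stage3} applies to any candidate, with $\va=\vect{0}$.

To prove Theorem~\ref{thm:main}, choose
\[
Q=\{-\ell,\ldots,k+\ell-1\},\qquad R=2\ell+1,\qquad K=(k+2\ell)^{2\ell}/\kappa.
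\]
Note that $|Q|=k+2\ell\le2d\le S$. We may assume $\norm{\va^*}>\kappa$. Let $\mat{X}$ have columns $\vchi_u$, $|u|\le\ell$. Lemma~\ref{lem:conv} gives $\mV=\mat{X}\mT_{\va^*}$, so $\mV$ has rank at most $R$. Lemma~\ref{lem:cond} gives $\vq$ with $\mT_{\va^*}\vq=\vect{e}_0$ and $\norm{\vq}\le K$, where $\vect{e}_0$ is the unit vector at $u=0$. Then $\mV\vq=\vchi_0$, so~\eqref{eqn:key} holds with $\mV_0=\mV$. Lemma~\ref{lem:master} now gives the stated bounds. \qed

\section{Conclusion and Future Work}
\label{sec:con}
We have shown that shift invariance and locality of the input suffice for learning both layers of a convolutional network with bounded overlap and any monotone Lipschitz activation. The range of dependence determines the cost, which is polynomial for constant range and quasi-polynomial under exponential mixing.

Three questions remain. We do not know whether the border is needed when $L>0$ and the output weights are arbitrary. Our lower bound concerns proper learning from noisy labels, and leaves open both improper learning and exact labels. Finally, our running time is exponential in a power of the number of filters, although the sample size is polynomial in it for perturbed output weights.

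\appendix
\section{Useful Lemmas/Theorems}
We use two standard results.

\begin{thm}[Projected SGD; {\cite[Theorem 14.8 and Section 14.4.1]{ssbd}}]
\label{thm:sgd}
Let $H$ be convex, with unbiased stochastic gradients of norm at most $G$ on the ball of radius $B$. Run projected stochastic gradient descent from the origin with step size $B/(G\sqrt n)$. The average $\bar\vw$ of the first $n$ iterates satisfies $\E[H(\bar\vw)]-\min_{\norm{\vw}\le B}H(\vw)\le BG/\sqrt n$.
\end{thm}

\begin{thm}[Hadamard's Three Circles Theorem]
\label{thm:circles}
Let $M(t)$ be the maximum modulus of an entire function on the disc of radius $t$ about a fixed point. For $0<t_1<t_2<t_3$ we have $M(t_2)\le M(t_1)^\omega M(t_3)^{1-\omega}$, where $\omega=\log(t_3/t_2)/\log(t_3/t_1)$.
\end{thm}

The next two lemmas replace Lemma~\ref{lem:cond} under exponential decay. Their bounds do not depend on the length of the sequences. In both, $C$ and $c$ denote positive constants that depend only on $\rho$ and may change from line to line.

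\begin{lem}
\label{lem:holder}
Let $\va\in\R^k$ be a unit vector, and let $\vect{z}$ be a finitely supported sequence with $|z_u|\le\rho^{|u|}$. Then $|z_0|\le C\norm{\va*\vect{z}}^{c/\log(4k)}$.
\end{lem}
\begin{proof}
Put $\delta=\norm{\va*\vect{z}}$ and $b=\min\{1,\frac12\log(1/\rho)\}$, and define
\[
A(\zeta)=\sum_ja_je^{\mathrm{i}j\zeta},\qquad D(\zeta)=\sum_uz_ue^{\mathrm{i}u\zeta}.
\]
On the strip $|\mathrm{Im}\,\zeta|\le b$ we have $|D|\le C_0:=\sum_{u\in\Z}\rho^{|u|/2}$.

\emph{The product $AD$ is small on a thin strip.} Let $t'=\max\{|t|-k,0\}$. The coefficient $(\va*\vect{z})_t$ has modulus at most $\delta$, and at most $C\rho^{t'}$ by Cauchy--Schwarz. So its modulus is at most $C\sqrt\delta\,\rho^{t'/2}$. If $|\mathrm{Im}\,\zeta|\le b/(2k)$, then $|e^{\mathrm{i}t\zeta}|\le2\rho^{-t'/4}$. Summing over $t$ gives $|AD|\le Ck\sqrt\delta$ on this strip.

\emph{The function $D$ is small on a disc.} By Parseval's identity, $|A(\zeta_0)|\ge1$ for some real $\zeta_0$. On the thin strip, $|A'|\le2k^{3/2}$. On the disc of radius $b/(16k^2)$ about $\zeta_0$ we therefore have $|A|\ge1/2$, and so $|D|\le Ck\sqrt\delta$.

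Let $\beta\le1$ be the maximum of $|D|/C_0$ on the disc of radius $b/4$ about $\zeta_0$. Apply Theorem~\ref{thm:circles} with radii $b/(16k^2)$, $b/4$ and $b$. Here $\omega=\log2/\log(4k)$, so $k^\omega\le2$ and
\[
\beta\le(Ck\sqrt\delta)^\omega\le C\delta^{\omega/2}.
\]

\emph{The bound spreads along the real line.} Suppose $|D|/C_0\le\beta'$ on a disc of radius $b/4$ with real center. Theorem~\ref{thm:circles} with radii $b/4$, $b/2$ and $b$ gives $|D|/C_0\le\sqrt{\beta'}$ on the concentric disc of radius $b/2$. That disc contains the first one translated by $b/4$. After $J=\lceil8\pi/b\rceil$ steps we have covered a full period, so $|D|\le C_0\beta^{2^{-J}}$ on $\R$. The lemma follows, since $z_0$ is the mean of $D$ over a period.
\end{proof}

\begin{lem}[Approximate Deconvolution]
\label{lem:approx}
For every unit vector $\va\in\R^k$, every $\ell\ge0$ and every $\theta\in(0,1)$, there is $\vq$ with $\norm{\vq}\le K_0:=(C/\theta)^{\log(4k)/c}$ and
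\[
\sum_{|u|\le\ell}\rho^{|u|}\left|(\vect{e}_0-\mT_{\va}\vq)_u\right|\le\theta.
\]
\end{lem}
\begin{proof}
Take $C$ and $c$ from Lemma~\ref{lem:holder}, and let $\vect{z}$ range over the box $|z_u|\le\rho^{|u|}$, $|u|\le\ell$. By the minimax theorem, the least value of the sum is
\[
\min_{\norm{\vq}\le K_0}\max_{\vect{z}}\ \vect{z}^\top(\vect{e}_0-\mT_{\va}\vq)=\max_{\vect{z}}\left(z_0-K_0\norm{\va*\vect{z}}\right).
\]
If $z_0\le\theta$, the last bracket is at most $\theta$. Otherwise Lemma~\ref{lem:holder} gives $\norm{\va*\vect{z}}\ge1/K_0$, and the bracket is at most $z_0-1\le0$.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:mixing}}
By Lemma~\ref{lem:master} we may assume $\norm{\va^*}>\kappa$. Take $K_0$ from Lemma~\ref{lem:approx} with $\theta=\eta/B^3$, and put $K=\max\{1,K_0/\kappa\}=S^{O(\log2k)}$. Put $\ell=\lceil C_\rho\log(2k)\log S\rceil\le L$, where $C_\rho$ is large enough that
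\[
2B^4\rho^{\ell+1}/(1-\rho)\le\eta/K.
\]
Choose $Q=\{-\ell,\ldots,k+\ell-1\}$ and $R=2\ell+1$.

All patches with positions in $Q$ lie in $\mathcal{I}$, so~\eqref{eqn:conv} holds for them. Let $\mV_0=\mat{X}\mT_{\va^*}$, where $\mat{X}$ has columns $\vchi_u$, $|u|\le\ell$. This matrix has rank at most $R$, and
\[
\norm{\mV-\mV_0}\le\sum_{|u|>\ell}\norm{\vchi_u}\norm{\va^*}\le\eta/K.
\]
Apply Lemma~\ref{lem:approx} to $\va^*/\norm{\va^*}$ and divide the resulting vector by $\norm{\va^*}$. We obtain $\vq$ with $\norm{\vq}\le K$ and
\[
\norm{\mV_0\vq-\vchi_0}\le\sum_{|u|\le\ell}B^3\rho^{|u|}\left|(\mT_{\va^*}\vq-\vect{e}_0)_u\right|\le\eta.
\]
So~\eqref{eqn:key} holds, and Lemma~\ref{lem:master} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}
Choose $Q=\{0,\ldots,k-1\}$ and $K=1/\gamma$. No stage then uses the border. By Lemma~\ref{lem:conv}, $\mV=\mat{X}\mT$, where $\mat{X}$ has the $R$ columns $\vchi_{\nu,u}$. Solve $\mT\vq_\nu=\vect{e}_{(\nu,0)}$ with $\norm{\vq_\nu}\le K$. Then~\eqref{eqn:key} holds with $\mV_0=\mV$, and Lemma~\ref{lem:master} applies.

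For the second claim, consider the columns $t=\ell+i(2\ell+1)$, $0\le i<R$. They form a square submatrix $\mT'$ whose entries are distinct output weights, and so are perturbed independently. Condition on all columns but one, and project that column onto a unit normal of their span. The result is Gaussian with variance $\tau^2$, so its modulus is below $\delta\tau/R$ with probability at most $\delta/R$.

With probability at least $1-\delta$, then, every column is at distance at least $\delta\tau/R$ from the span of the others. A unit vector has a coordinate of modulus at least $R^{-1/2}$, so the least singular value of $\mT'$ is at least $\delta\tau R^{-3/2}$. Finally, $\lambda_{\min}(\mT)\ge\lambda_{\min}(\mT')$. \qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}
We convert examples for the network into examples for one patch. Take $\ell$, $Q$ and $K$ as in the proof of Theorem~\ref{thm:main}, and suppose first that $\norm{\va^*}>\kappa$.

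The system $\mT_{\va^*}\vq=\vect{e}_0$ has $2\ell+1$ equations and a solution of norm at most $K$. Minimizing $\norm{\vq}_1$ over its solutions is a linear program. A basic optimal solution $\vq^*$ has at most $2\ell+1$ nonzero entries, and $\norm{\vq^*}_1\le K_1:=\sqrt SK$. Put
\[
\bar g=\E[g(\mP_0\vx)],\qquad c^*=\bar g\Big(1-\sum_tq_t^*\sum_ja^*_j\Big).
\]
Then $|c^*|\le M_0:=B(1+K_1\sqrt kB)$.

Given an example $(\vx,y)$ and a guess $(\vq,c)$ with $\norm{\vq}_1\le K_1$ and $|c|\le M_0$, draw $t$ uniformly from $Q$ and set
\[
\vxi=\mP_t\vx,\qquad\tilde z=|Q|\,q_t\,y+c.
\]
We have $|\tilde z|\le M:=SBK_1+M_0$. Round $\tilde z$ randomly to $z\in\{-M,M\}$, preserving its mean.

\emph{The correct guess gives exact examples.} By stationarity, $\vxi$ has law $\mathcal{D}$ and is independent of $t$. Let $G_u(\vxi)=\E[g(\mP_0\vx)\mid\mP_u\vx=\vxi]$. Then $G_0=g$, and $G_u=\bar g$ for $|u|>\ell$ because the input has range $L$. Stationarity also gives $\E[y\mid\mP_t\vx=\vxi]=\sum_ja^*_jG_{t-j}(\vxi)$. So for the guess $(\vq^*,c^*)$,
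\[
\E[z\mid\vxi]=c^*+\sum_{t,j}q^*_ta^*_jG_{t-j}(\vxi)
=\bar g+\sum_{|u|\le\ell}(\mT_{\va^*}\vq^*)_u\left(G_u(\vxi)-\bar g\right)=g(\vxi).
\]

\emph{A nearby guess is enough.} Let $n=\poly(S)$ bound the number of examples used by the patch learner with parameters $M$ and $\epsilon'=\epsilon/(2kB^2)$. Put $\beta=1/(100n)$, noting that $M$ does not depend on $\beta$. Enumerate the supports of size at most $2\ell+1$, together with a grid for the nonzero entries and for $c$. Since $\ell$ is constant, polynomially many guesses suffice for one of them to be within $\ell_1$ distance $\beta$ of $(\vq^*,c^*)$.

For that guess, $\tilde z$ changes by at most $SB\beta\le M\beta$. The rounded labels can thus be coupled to differ with probability at most $\beta$ each. With probability at least $0.98$, the patch learner then returns $\hat g$ with squared error at most $\epsilon'$. By Cauchy--Schwarz, $\sum_ja^*_j\hat g(\mP_j\vx)$ has error at most $\epsilon/2$.

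Run the patch learner on every guess, enforcing its time bound and substituting $\hat g=0$ if it fails to return. Then apply Stage 3 to the resulting list. The proof of Theorem~\ref{thm:stage3} applies with a net over $\va$ only and a union bound over the list. If $\norm{\va^*}\le\kappa$, any member of the list has error at most $\epsilon/2$ with $\va=\vect{0}$, so the same procedure succeeds. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
An instance of set splitting is a family of triples in $\{1,\ldots,n\}$. A solution is a vector $\vw^*\in\{-1,1\}^n$ that is not constant on any triple. Deciding whether one exists is NP-complete~\cite{lovasz}.

Let $\Xi$ consist of the vectors $\pm\vect{e}_i$ and, for each triple $\{i,j,l\}$, the vectors $\pm(\vect{e}_i+\vect{e}_j+\vect{e}_l)$. Then $|\Xi|\le n^3$, and a solution satisfies $|\vw^{*\top}\vxi|=1$ for all $\vxi\in\Xi$. Our procedure accepts only after checking a solution, so we may assume that a solution $\vw^*$ exists.

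\paragraph{The input.}
Mark each $t\in\Z$ independently with probability $n^{-2}$, and draw independent uniform $\vxi_t\in\Xi$. Call $t$ \emph{active} if it is marked and $t-1,\ldots,t-N$ are not. Active positions are more than $N$ apart. For each active $t$, set
\[
\mP_{t+u}\vx=\beta_u\vxi_t,\qquad\beta_u=(-1)^u2^{-N}\binom Nu\qquad(0\le u\le N).
\]
All other patches are zero. Patch $t$ depends only on the random choices at $t-2N,\ldots,t$, so the sequence is stationary of range $2N$. The observed input depends on at most $2n$ positions and has norm at most $\sqrt{6n}\le B$.

\paragraph{The labels.}
Let $\varphi(t)=(4t(1-t))^{N+1}$ on $[0,1]$ and $\varphi=0$ elsewhere. This function is $N$ times continuously differentiable, and the product rule gives $|\varphi^{(N)}|\le4^{N+1}(2N+2)^N$. Put $a^*_j=\varphi(j/n)/n$, which vanishes unless $0<j<n$. Then $|f^*|\le1$, and we let $y\in\{-1,1\}$ have conditional mean $f^*(\vx)$.

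Since $|\vw^{*\top}\mP_j\vx|=\norm{\mP_j\vx}_\infty$ and $\sigma(t)=(|t|+t)/2$,
\[
f^*(\vx)=\underbrace{\frac12\sum_ja^*_j\norm{\mP_j\vx}_\infty}_{\tilde f(\vx)}+\frac12\sum_{t\text{ active}}\vw^{*\top}\vxi_t\sum_{u=0}^N\beta_ua^*_{t+u}.
\]
The inner sum is $2^{-N}$ times an $N$-th finite difference of $\va^*$. Its modulus is therefore at most $2^{-N}n^{-N-1}\sup|\varphi^{(N)}|$, and it is nonzero for at most $2n$ values of $t$. For large $n$ this gives
\[
|f^*(\vx)-\tilde f(\vx)|\le4(8N/n)^N\le4n^{-N/2}.
\]
The function $\tilde f$ can be computed without knowing $\vw^*$. We run the learner, for at most $T$ steps, on labels with conditional mean $\tilde f(\vx)$. Over $n^{N/3}$ examples this changes the law of the data by $o(1)$ in total variation. Sampling with polynomially many random bits per example adds a negligible error. So with probability at least $0.8$ we obtain a network $\hat f=f(\cdot,\vw,\va)$ of error at most $n^{-8}$.

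\paragraph{Decoding.}
Let $t_0=\lfloor n/2\rfloor$. For $\vxi\in\Xi$, let $\vx_{\vxi}$ be the input obtained when $t_0$ is the only marked position among the relevant ones and $\vxi_{t_0}=\vxi$. It has probability at least $n^{-2}(1-2/n)n^{-3}\ge n^{-5}/2$. Hence $|\hat f(\vx_{\vxi})-f^*(\vx_{\vxi})|\le\sqrt2\,n^{-3/2}$.

Put $c=\sum_u|\beta_u|a_{t_0+u}$ and $c^*=\sum_u|\beta_u|a^*_{t_0+u}$. Because $\sigma(t)+\sigma(-t)=|t|$,
\[
\hat f(\vx_{\vxi})+\hat f(\vx_{-\vxi})=c\,|\vw^\top\vxi|,\qquad f^*(\vx_{\vxi})+f^*(\vx_{-\vxi})=c^*.
\]
We have $\sum_u|\beta_u|=1$ and $\varphi(\frac12+t)\ge1-4(N+1)t^2$, so $c^*\ge1/(2n)$ for large $n$. It follows that
\[
\left|\frac c{c^*}\,|\vw^\top\vxi|-1\right|\le\frac6{\sqrt n}<\frac12\qquad\text{for all }\vxi\in\Xi.
\]
Taking $\vxi=\vect{e}_i$ gives $\frac c{c^*}|w_i|>\frac12$ for every $i$. If $\vw$ had constant sign on a triple, the vector $\vxi$ of that triple would have $\frac c{c^*}|\vw^\top\vxi|>\frac32$, a contradiction. So the signs of $\vw$ solve the instance. \qed

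\end{document}
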